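# Propagation of Chaos in One-hidden-layer Neural Networks without Symmetry or Local Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide a one-hidden-layer network must be for its noiseless gradient flow to follow the mean-field limit over a time horizon that is polynomial in the dimension $d$. Glasgow, Wu and Bruna proved that polynomial width is enough under a stability condition together with three structural hypotheses: a transitive symmetry of the teacher, a bounded interaction rank, and a structured form of local strong convexity. We show that the symmetry, the rank bound and the structure can all be deleted, with a smaller width requirement. We then give a second stability condition under which no local convexity is needed. It covers teachers supported on a manifold, a case they left open. As an application, for a teacher uniform on a sphere of any fixed dimension and an even polynomial activation with information exponent $k\ge4$, width $O(d^{7k-10})$ suffices to follow the limit until the loss reaches any fixed target, at time of order $d^{k/2-1}$. The proofs rest on an energy inequality that controls the interaction between neurons in $L^1$, whatever its rank.

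## 1 Introduction

**The Mean-field Regime.** Our object of study is the network
$$
f(x)=\frac1m\sum_{i=1}^m\sigma(w_i^\top x),\qquad w_1,\dots,w_m\in\mathbb S^{d-1},
$$
trained on the squared loss by projected gradient flow from i.i.d. weights. As $m\to\infty$, the empirical law of the weights approaches the solution of a nonlinear transport equation [MMN18, CB18, RV18, SS20]. This limit learns features and is often easier to analyze than the finite network. A guarantee for the limit describes an efficient algorithm only if a network of polynomial width stays near it for the whole of training.

**Propagation of Chaos.** Estimates of this kind are called propagation of chaos [Szn91]. Grönwall's inequality gives an error of order $e^{CT}/\sqrt m$ at time $T$ [MMM19], and its refinements reach $T=O(\log d)$ [MHD+23]. A target with information exponent $k>2$, however, keeps the neurons near a saddle for a time of order $d^{k/2-1}$ [BGJ21].

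Glasgow, Wu and Bruna [GWB25, Theorem 1] obtained a general polynomial bound on such horizons. Besides regularity, they assume worst-case and average bounds on the sensitivity of single neurons, and the following:

- the problem has a symmetry group acting transitively on the teacher neurons, and the data factorize along their span;
- a rank parameter $C_{\rho^*}$ of the teacher is bounded;
- the landscape is strongly convex near each teacher neuron, with a Hessian of prescribed block form.

The last hypothesis forces the teacher to be atomic. They ask for an extension to teachers on a manifold, and conjecture from simulations that polynomial width suffices for, among others, a teacher spread over a circle.

More recently, Glasgow and Bruna [GB26] dispensed with geometric hypotheses, and obtained bounds uniform in time, when the square root of the mean-field loss has integral $O(\log d)$. This excludes polynomially long plateaus, which they single out as requiring new tools. Wang and Yang [WY27] show that a slowly decaying loss curve cannot by itself certify polynomial width uniformly in time.

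### 1.1 Our Contributions

Theorem 1 bounds both the parameter error and the function error by $\mathrm{poly}(d,T)$ times the sampling error. It assumes regularity, polynomial worst-case sensitivity, and either of two averaged stability conditions.

1. **No symmetry, rank or structure.** The first condition follows from the stability and plain strong convexity hypotheses of [GWB25]. Their main theorem therefore holds with the remaining structural hypotheses deleted, and with a smaller width (Corollary 1).
2. **No local convexity.** The second condition allows flat and expanding directions arbitrarily close to the teacher.
3. **Teachers on a manifold.** We verify the second condition for teachers uniform on a sphere of fixed dimension (Theorem 2). Up to any fixed accuracy, this proves polynomial-width propagation of chaos for the Circle problem of [GWB25]. For single-index models it lowers their width from $d^{13k}$ to $O(d^{7k-10})$.

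**Outline.** Section 2 sets up the coupling and Section 3 states the results. Section 4 reduces Theorem 1 to a few lemmas. Section 5 discusses the assumptions and what remains open. The appendices contain complete proofs.

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for operator norms and for the norm of $\mathcal H=L^2(\mathcal D_x)$, where $\mathcal D_x$ is the covariate law. Also $P_w=I-ww^\top$ and $\mathbb E_i=\frac1m\sum_i$. An argument $i$ stands for the initial weight $w_i$, and $\mathbb E_w$ averages over the initial law $\rho_0$. Constants $C$ may change from line to line and never depend on $d,m,n,T$. Throughout, $T\ge1$ and $m\ge2$.

## 2 Setting and Preliminaries

### 2.1 Projected Gradient Dynamics

Let $\phi(w)=\sigma(w^\top\cdot)\in\mathcal H$ and $f_\rho=\int\phi\,d\rho$, and let $f^*$ be the regression function. Put $A(w)=D\phi(w)P_w:\mathbb R^d\to\mathcal H$. The population velocity of a neuron is
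$$
\nu(w,\rho)=-A(w)^*(f_\rho-f^*).
$$
The empirical velocity $\hat\nu(w,\rho)$ is the average of $-(f_\rho(x)-y)\sigma'(w^\top x)P_wx$ over $n$ training pairs.

**Assumption Regularity.** The map $\phi$ from the closed unit ball to $\mathcal H$ is $C^2$. The norms of $f^*,\phi,D\phi,D^2\phi$, and the Lipschitz constant of $D^2\phi$, are at most $C_{\rm reg}$.

In the teacher-student setting, Hölder's inequality derives this from the regularity assumption of [GWB25].

### 2.2 Coupling the Two Dynamics

The mean-field characteristics solve $\frac d{dt}\xi_t(w)=\nu(\xi_t(w),\rho_t)$ with $\xi_0(w)=w$ and $\rho_t=(\xi_t)_\#\rho_0$. The finite network starts from i.i.d. weights $w_i\sim\rho_0$ and solves $\frac d{dt}\hat w_t(i)=\hat\nu(\hat w_t(i),\hat\rho_t)$, where $\hat\rho_t$ is the empirical law of the $\hat w_t(i)$. We track
$$
\Delta_t(i)=\hat w_t(i)-\xi_t(i),\qquad Z_t=\mathbb E_i\phi(\xi_t(i))-f_{\rho_t}.
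$$
Since $\phi$ is Lipschitz,
$$
\|f_{\hat\rho_t}-f_{\rho_t}\|\le C_{\rm reg}\,\mathbb E_i|\Delta_t(i)|+\|Z_t\|.\tag{2.1}
$$
The sampling errors are
$$
\epsilon_m=\sqrt{\frac{d+\log m}{m}},\qquad \epsilon_n=\sup_{w,\rho}|\hat\nu(w,\rho)-\nu(w,\rho)|,\qquad\epsilon=\epsilon_m+\epsilon_n.
$$
The data enter only through $\epsilon_n$, so any uniform convergence bound can be substituted for it.

### 2.3 The Linearized Error Dynamics

The following objects come from [GWB25]. Write $A_t(w)=A(\xi_t(w))$.

- The *local Hessian* $D_t(w)$ is minus the Riemannian Hessian of $\langle\phi(\cdot),f_{\rho_t}-f^*\rangle$ at $\xi_t(w)$. It is symmetric on the tangent space, and $\|D_t(w)\|\le C\|f_{\rho_t}-f^*\|$. Its top eigenvalue is $\lambda_t(w)$.
- The *interaction Hessian* is $H_t(w,w')=A_t(w)^*A_t(w')$.
- The *stability matrix* $J_{t,s}(w)$ is the differential at $\xi_s(w)$ of the mean-field flow from time $s$ to time $t$.

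A dot on a tangent vector denotes the tangential part of its time derivative. Then $\dot J_{t,s}=D_tJ_{t,s}$. We set
$$
J_{\max}=\sup\{\|J_{t,s}(w)\|:\ s\le t\le T,\ w\in\operatorname{supp}\rho_0\}\ge1.
$$

**Lemma 1 (Error Dynamics; cf. [GWB25]).** *The vectors $u_t(i)=P_{\xi_t(i)}\Delta_t(i)$ solve*
$$
\dot u_t(i)=D_t(i)u_t(i)-A_t(i)^*g_t+e_t(i),\qquad g_t=\mathbb E_jA_t(j)u_t(j),\qquad u_0=0,\tag{2.2}
$$
*where $|e_t(i)|\le C\big(\epsilon_n+\|Z_t\|+|\Delta_t(i)|^2+\mathbb E_j|\Delta_t(j)|^2\big)$.*

For any forcing $e$, variation of constants in (2.2) gives
$$
u_t(i)=\int_0^tJ_{t,s}(i)\big(e_s(i)-A_s(i)^*g_s\big)\,ds.\tag{2.3}
$$

## 3 Main Result: Propagation of Chaos

### 3.1 Intuition and Key Challenges

**Two Competing Norms.** During a long plateau, a fraction of order $1/T$ of the neurons escapes in each unit of time, and these few neurons carry very large errors. Their effect is small in the $L^1$ norm $\mathbb E_i|u(i)|$ but not in $L^2$. The interaction, being positive semidefinite, contracts $L^2$ but not $L^1$. The symmetry and rank hypotheses of [GWB25] serve to build an $L^1$-like potential from the eigenfunctions of the limiting interaction.

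**Splitting the Error.** We do not look for a single monotone norm. We split the error into a part that evolves without interaction, measured in $L^1$, and the response of the population to it, measured in $L^2$. The first part drives the second only through its output in $\mathcal H$, and that output is bounded by its $L^1$ norm.

**Flat Directions.** When the teacher lies on a manifold, errors along the manifold are never damped locally, so they cannot be charged to $L^1$ indefinitely. We transfer each neuron into the $L^2$ energy once it has settled. In our application, its large transverse error has decayed by then, and the transfer is cheap.

### 3.2 Theorem Statement

Each of the next two assumptions concerns only the mean-field solution. Each involves a bounded measurable rate $a:[0,T]\to[0,\infty)$, and we write $\Theta=\int_0^Ta(t)\,dt$.

**Assumption Stability-I.** There is $c>0$ such that for all $s\le t\le T$, $w'\in\mathbb S^{d-1}$ and $|v|\le1$,
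$$
\mathbb E_w\big[\,|J_{t,s}(w)H_s(w,w')v|\;\mathbf 1\{\lambda_t(w)>-c\}\big]\le a(t).
$$

For the second assumption, choose a nonempty closed set $S\subset\mathbb S^{d-1}$, typically the support of the teacher. Choose also a measurable cutoff $\chi_t(w)\in[0,1]$, $1$-Lipschitz in $t$, which marks the settled neurons. Define
$$
\gamma_t=1-\chi_t+\operatorname{dist}(\xi_t,S),\qquad \mu_t=\Big(\chi_t\,(\lambda_t-a(t))+\tfrac12\partial_t\chi_t\Big)_+ .
$$
Thus $\gamma_t$ weights the unsettled neurons, and $\mu_t$ weights those that are settling or that expand after settling. Let $W_S=\operatorname{span}\{A(w')v:w'\in S,\ v\in\mathbb R^d\}$ and
$$
\mathcal T_S=\{h\in W_S:\|h\|\le1\}\ \cup\ \Big\{\tfrac{(A(w)-A(w'))v}{|w-w'|}:\ w'\in S,\ w\in\mathbb S^{d-1}\setminus\{w'\},\ |v|\le1\Big\}.
$$
Every element of $\mathcal T_S$ has norm at most $C$.

**Assumption Stability-II.** There is a function $\psi\ge0$ with $\int_0^T\psi\le c_0$ such that for $s\le t\le T$,
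$$
\kappa(t,s):=\sup_{h\in\mathcal T_S}\Big\{\mathbb E_w\big[\gamma_t|J_{t,s}A_s^*h|\big]+\mathbb E_w\big[\mu_t|J_{t,s}A_s^*h|^2\big]^{1/2}\Big\}\le\psi(t-s)\,e^{\int_s^ta}.
$$
Here $c_0>0$ depends only on $C_{\rm reg}$ and is fixed in Appendix D.3.

For example, a bound $\kappa\le B/T$ gives Stability-II with $\Theta=B/c_0$.

**Theorem 1 (Propagation of Chaos).** *Assume Regularity and one of the two stability assumptions. There are constants $C,C'\ge1$, depending only on $C_{\rm reg}$ and, under Stability-I, on $c$, with the following property. Put*
$$
G=\begin{cases}C(1+T\|a\|_\infty)\,e^{C\Theta}&\text{under Stability-I},\\ C\sqrt T\,e^{\Theta}&\text{under Stability-II}.\end{cases}
$$
*With probability at least $1-3/m$ over the initialization, for every training set such that*
$$
G^2J_{\max}^3T^3\,\epsilon\le1/C',\tag{3.1}
$$
*and for all $t\le T$,*
$$
\mathbb E_i|\Delta_t(i)|\le C'GJ_{\max}\,t\,\epsilon,\qquad
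\|f_{\hat\rho_t}-f_{\rho_t}\|\le C'GJ_{\max}\,t\,\epsilon+C'\sqrt{\frac{\log m}{m}}.
$$

In particular, polynomial width suffices whenever $J_{\max}$ and $\|a\|_\infty$ are polynomial in $d,T$ and $\Theta=O(\log(dT))$.

**Corollary 1.** *Let $f^*=f_{\rho^*}$, let $B_\tau$ be the $\tau$-neighborhood of $\operatorname{supp}\rho^*$, and let $\delta_T=\|f_{\rho_T}-f^*\|>0$. Assume Regularity, and suppose that for $s\le t\le T$:*

1. *$\mathbb E_w\big[|J_{t,s}(w)H_s(w,w')v|\,\mathbf 1\{\xi_t(w)\notin B_\tau\}\big]\le C_\tau/T$ for all unit $w',v$;*
2. *$\lambda_t(w)\le-C_{\rm LSC}\|f_{\rho_t}-f^*\|$ whenever $\xi_t(w)\in B_\tau$.*

*Then Theorem 1 holds with $G$ and $C'$ depending only on $C_{\rm reg},C_\tau,C_{\rm LSC},\delta_T$.*

*Proof.* The loss is non-increasing. With $c=C_{\rm LSC}\delta_T$, the event $\lambda_t(w)>-c$ therefore implies $\xi_t(w)\notin B_\tau$. So Stability-I holds with $a\equiv C_\tau/T$. ∎

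Conditions 1 and 2 are the average stability and abbreviated convexity assumptions of [GWB25]. The corollary has the conclusion of their theorem, and the requirements compare as follows.

| | [GWB25, Theorem 1] | Corollary 1 |
|---|---|---|
| Transitive symmetry, factorized data | required | not required |
| Block form of the Hessian | required | not required |
| Constants depend on $C_{\rho^*}$ | yes | no |
| Smallness condition | $J_{\max}^4T^3\epsilon\lesssim1$ | $J_{\max}^3T^3\epsilon\lesssim1$ |
| $\sqrt m\,\epsilon_m$ | $\log(mT)\max(d^{1/2}J_{\max},d^{3/2})$ | $\sqrt{d+\log m}$ |

### 3.3 Application to Teachers on a Sphere

Let $x\sim\mathcal N(0,I_d)$, and let $\rho_0$ be uniform on $\mathbb S^{d-1}$. Let $\sigma$ be an even polynomial of degree $K$ whose lowest Hermite degree is $k\ge4$. Fix a subspace $V$ of dimension $r\ge1$, and let $\rho^*$ be uniform on $S=V\cap\mathbb S^{d-1}$. The training pairs are i.i.d., and the labels are $f^*(x)=f_{\rho^*}(x)$ plus conditionally centered, $1$-sub-Gaussian noise.

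**Theorem 2 (Teachers on a Sphere).** *For every $\delta>0$ there are $L,C,d_0$, depending only on $\sigma,r,\delta$, such that the following holds for $d\ge d_0$ and $T=Ld^{k/2-1}$. The limit satisfies $\|f_{\rho_T}-f^*\|\le\delta$. If*
$$
m\ge Cd^{7k-10},\qquad n\ge C\max\big(d^{7k-10},\,d^{K+(7k-11)/2}\big),
$$
*then with probability at least $1-3/m-e^{-d}$,*
$$
\sup_{t\le T}\Big(\mathbb E_i|\Delta_t(i)|+\|f_{\hat\rho_t}-f_{\rho_t}\|\Big)\le Cd^{(5k-8)/4}\Big(\epsilon_m+\sqrt{\frac dn}+\frac{d^K}n\Big).
$$
*On this event, $\|f_{\hat\rho_T}-f^*\|\le2\delta$.*

**Remark.** The Circle problem of [GWB25] is $r=2$, $\sigma=\mathrm{He}_4$. For every $r\ge2$, the local Hessian has a positive eigenvalue at points arbitrarily near $S$ (see (E.6)), so their theorem does not apply. The square root of the loss has integral of order $T$ on $[0,T]$ (Appendix E.1), so the condition of [GB26] fails as well. The case $r=1$ is the single-index model of [GWB25, Theorem 2], which asks for $m\ge d^{13k}$ and $n\ge d^{11k}$. Our width is always smaller, and our sample size is smaller when $K\le7k$.

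## 4 Overview of Proof Ideas

### 4.1 Reduction to a Linear Estimate

For a solution of (2.2) with an arbitrary bounded measurable forcing, put
$$
X_t=\mathbb E_i|u_t(i)|,\qquad F_t=J_{\max}\int_0^t\mathbb E_i|e_s(i)|\,ds.
$$
Without interaction we would have $X_t\le F_t$. We say that (2.2) has *gain* $G\ge1$ if $X_t\le GF_t$ for every forcing and every $t\le T$. The only randomness in this property is the initialization.

**Lemma 2 (From Linear to Nonlinear).** *Suppose (2.2) has gain $G$, that $\sup_{t\le T}\|Z_t\|\le C\epsilon_m$, and that (3.1) holds with $C'$ large enough. Then $\mathbb E_i|\Delta_t(i)|\le CGJ_{\max}t\epsilon$ for $t\le T$.*

### 4.2 Energy Argument to Bound the Gain

The next lemma takes the place of the potential function of [GWB25].

**Lemma 3 (Rank-free $L^1$ Bound).** *Let $\tilde D_t(i)\preceq-cI$ be bounded, measurable and symmetric, with $c\ge0$. Every solution of $\dot u_t(i)=\tilde D_t(i)u_t(i)-\mathbb E_jH_t(i,j)u_t(j)$ satisfies*
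$$
\mathbb E_i|u_t(i)|\le\big(1+C_{\rm reg}\sqrt{t-s}\big)\,e^{-c(t-s)}\,\mathbb E_i|u_s(i)|,\qquad s\le t.
$$

Under Stability-I, we give the non-contracting neurons an artificial damping and treat the discrepancy as an $L^1$ forcing. Under Stability-II, we repeat the energy computation behind Lemma 3 with the weight $\chi_t$.

**Lemma 4 (Gain).** *Assume either stability assumption, let $G$ be as in Theorem 1, and suppose $G^2J_{\max}^3T^3\epsilon_m\le1/C'$. With probability at least $1-2/m$, the system (2.2) has gain $G$.*

*Proof of Theorem 1.* We may assume that (3.1) holds with $\epsilon_m$ in place of $\epsilon$, since otherwise the claim is vacuous. Then $m\ge T$. Lemma 5 in Appendix C gives $\sup_t\|Z_t\|\le C\sqrt{\log m/m}$ with probability at least $1-1/m$. Combine this with Lemmas 4 and 2 and with (2.1). ∎

### 4.3 Verifying Stability on a Sphere

An escaping neuron has two kinds of error. The error in its escape time accumulates perturbations from the entire plateau, but its effect decays once the neuron nears $S$. The error in its landing point on $S$ persists, but a perturbation received $t-s$ time units before landing contributes only $O(1/(t-s))$ to it. We switch on $\chi_t$ at distance about $T^{-2}$ from $S$ and obtain
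$$
\kappa(t,s)\le\frac CT+\frac{C\log d}{\sqrt T\,(1+t-s)}.\tag{4.1}
$$
The first term costs $\Theta=O(1)$, and the second has integral $o(1)$.

## 5 Discussion of the Assumptions

### 5.1 Averaged Stability

Stability-I allows the average sensitivity to vary in time, a relaxation proposed in [GWB25]. Stability-II contains the Grönwall regime. Indeed, with $S=\mathbb S^{d-1}$, $\chi\equiv1$ and $a(t)=C\|f_{\rho_t}-f^*\|$, we have $\kappa=0$ and $J_{\max}\le e^\Theta$. Theorem 1 thus applies on every polynomial horizon under the loss condition of [GB26], although it does not reproduce their bound for all times.

Stability-II is a different condition from the average stability of [GWB25]. We do not prove that their condition suffices once convexity is dropped.

### 5.2 Dependence on the Rank

The factor $\sqrt{t-s}$ in Lemma 3 cannot be improved for general bounded positive semidefinite kernels. Let $\mathsf H$ be a symmetric $m\times m$ Hadamard matrix, and take as kernel the projection $\Pi=\frac12(I+\mathsf H/\sqrt m)$, with scalar $u(i)$ and $\tilde D=0$. The propagator at time $t=m$ is $I-(1-e^{-1})\Pi$. Its $L^1$ norm is of order $\sqrt t$.

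### 5.3 Worst-case Stability and Accuracy

Like [GWB25], we need $J_{\max}$ to be polynomial. This fails if some characteristic stays at a nondegenerate saddle for a polynomially long time. We have not verified our assumptions for general teachers with several neurons, or for misspecified links. In Theorem 2 the exponents of $d$ do not depend on $\delta$, but we do not claim that the constants are polynomial in $1/\delta$.

## 6 Conclusion

Positivity of the interaction is enough to control it in $L^1$, with no information about its spectrum. Stability estimates for single neurons therefore yield polynomial-width propagation of chaos without symmetry or rank conditions, and they extend to teachers with flat directions. The natural next step is to replace $J_{\max}$ by an averaged quantity, so as to admit neurons near the boundary between two basins of attraction.

## Appendix A: Additional Related Works

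**Other finite-width guarantees.** Adding Langevin noise gives particle approximations that are uniform in time [Nit24], for a different dynamics. Ren, Zhou and Ge [RZG23] treat polynomial horizons for a particular multilayer architecture and a radial target. Zhou et al. [ZXDF26] learn orthogonal multi-index targets with a nonzero second Hermite coefficient by a modified flow. They compare the network with a finite symmetrized network, not with the mean-field limit.

**Sources of the techniques.** The linearization, the averaging of the stability matrix, and the self-concordance and escape-density arguments adapted in Appendix E.2 are due to [GWB25]. Positivity of the interaction is exploited in $L^2$ in [CRBV20, GB26]. Our energy inequality is an instance of the passivity argument of feedback theory [DV75]. Transferring an $L^2$ estimate to $L^1$ by splitting off a regularizing term is in the spirit of [GMM17].

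## Appendix B: Proofs of the Lemmas on the Coupling

**Proof of Lemma 1.** Omit $t$ and $i$. Since $\hat w$ and $\xi$ are unit vectors, $\xi^\top\Delta=-\frac12|\Delta|^2$. Hence
$$
u=\Delta+\tfrac12|\Delta|^2\xi,\qquad |u|^2=|\Delta|^2-\tfrac14|\Delta|^4,\qquad \dot u=P_\xi\tfrac{d}{dt}\Delta+O(|\Delta|^2).\tag{B.1}
$$
By the definition of $\epsilon_n$,
$$
\tfrac d{dt}\Delta=\big[\nu(\hat w,\rho_t)-\nu(\xi,\rho_t)\big]-A(\hat w)^*(f_{\hat\rho_t}-f_{\rho_t})+O(\epsilon_n).
$$
The formula for $\nu(\cdot,\rho_t)$ defines a map on the unit ball whose derivative is bounded and Lipschitz. So $P_\xi$ applied to the bracket equals $D_tu+O(|\Delta|^2)$. Taylor expansion of $\phi$ gives
$$
f_{\hat\rho_t}-f_{\rho_t}=Z_t+g_t+O(\mathbb E_j|\Delta(j)|^2).
$$
By (2.1), replacing $A(\hat w)$ with $A(\xi)$ costs at most $C|\Delta|\,(\|Z_t\|+\mathbb E_j|\Delta(j)|)$. As $|\Delta|\le2$, all these errors obey the stated bound. ∎

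**Proof of Lemma 2.** Write $J=J_{\max}$ and $R_t=\max_{i,\,s\le t}|\Delta_s(i)|$. For a small constant $\theta\in(0,1)$, let $t_1\le T$ be maximal subject to $R_{t_1}\le\theta/(GJT)$. On $[0,t_1]$, (B.1) gives $|\Delta|\le2|u|$. Lemma 1 and the gain bound then give
$$
\mathbb E_i|e_s(i)|\le C\epsilon+CR_sX_s\le C\epsilon+CR_sGF_s .
$$
Integrating, $F_t\le CJt\epsilon+C\theta F_t$. For small $\theta$ this yields $X_t\le GF_t\le CGJt\epsilon$ on $[0,t_1]$.

It remains to show $t_1=T$. By (2.3) and $\|g_s\|\le CX_s$,
$$
R_{t_1}\le CGJ^2T^2\epsilon+CJTR_{t_1}^2\le CGJ^2T^2\epsilon+C\theta R_{t_1}.
$$
Thus $R_{t_1}\le CGJ^2T^2\epsilon$, which is at most $\theta/(2GJT)$ by (3.1). Continuity forces $t_1=T$. ∎

## Appendix C: Proofs of the Concentration Lemmas

**Lemma 5.** *If $m\ge T$, then $\sup_{t\le T}\|Z_t\|\le C\sqrt{\log m/m}$ with probability at least $1-1/m$.*

*Proof.* For fixed $t$, $Z_t$ is an average of bounded, centered, i.i.d. vectors in $\mathcal H$. So $\mathbb E\|Z_t\|\le C/\sqrt m$, and McDiarmid's inequality gives the bound with failure probability $m^{-4}$. Take a union bound over a grid of mesh at most $1/m$, and use that $Z_t$ is $C$-Lipschitz in $t$. ∎

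**Lemma 6.** *Let $B_{t,s}(w):\mathcal H\to\mathbb R^d$ be a deterministic measurable family of linear maps of norm at most $M$. For $q\in\{1,2\}$ put*
$$
\mathsf d(t,s)=\sup_{\|h\|\le1}\Big\{\big(\mathbb E_i|B_{t,s}(i)h|^q\big)^{1/q}-\big(\mathbb E_w|B_{t,s}(w)h|^q\big)^{1/q}\Big\}\ge0 .
$$
*With probability at least $1-1/m$,*
$$
\|\mathsf d\|_2^2:=\iint_{s\le t\le T}\mathsf d(t,s)^2\,ds\,dt\le CM^2T^2\epsilon_m.
$$

*Proof.* Rescale so that $M=1$, and let $Q(t,s)=\sup_{\|h\|\le1}(\mathbb E_i-\mathbb E_w)|B_{t,s}h|^q$. Then $\mathsf d^2\le Q$. For $q=1$ this holds because $\mathsf d=Q\le1$. For $q=2$ it holds because $(\sqrt x-\sqrt y)^2\le x-y$ when $x\ge y\ge0$.

We use the vector-contraction inequality [Mau16]. For an $\ell$-Lipschitz function $\varphi:\mathbb R^d\to\mathbb R$ and vectors $v_i(h)\in\mathbb R^d$, it states that
$$
\mathbb E\sup_h\sum_i\varepsilon_i\varphi(v_i(h))\le\sqrt2\,\ell\;\mathbb E\sup_h\sum_i\varsigma_i^\top v_i(h),
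$$
where the $\varepsilon_i$ and the coordinates of the $\varsigma_i$ are independent random signs. Apply symmetrization and then this inequality with $\varphi(v)=\min(|v|,1)^q$, which is $2$-Lipschitz:
$$
\mathbb E\,Q(t,s)\le\frac{4\sqrt2}m\,\mathbb E\Big\|\sum_iB_{t,s}(i)^*\varsigma_i\Big\|\le4\sqrt{2d/m}.
$$
Changing one $w_i$ changes $\iint Q$ by at most $T^2/m$. McDiarmid's inequality completes the proof. ∎

**Lemma 7.** *In the setting of Section 3.3, $\epsilon_n\le C(\sqrt{d/n}+d^K/n)$ with probability at least $1-e^{-d}$.*

*Proof.* Expand $\sigma$ in monomials, and let $\varepsilon$ denote the label noise. Then $\epsilon_n$ is at most $C$ times the largest injective norm of the centered empirical means of $x^{\otimes j}$ for $j\le2K$ and of $\varepsilon x^{\otimes j}$ for $j\le K$. The injective norm of a $j$-tensor is at most twice its maximum over a product of $\frac1{2j}$-nets, a set of size $e^{Cd}$.

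At each point of this set we average products of at most $2K$ sub-Gaussian variables, which have bounded $\psi_{1/K}$ Orlicz norm. By [KC22, Theorem 3.1], a centered i.i.d. average of such variables exceeds $C(\sqrt{b/n}+b^K/n)$ in absolute value with probability at most $2e^{-b}$. Take $b$ to be a large multiple of $d$ and apply a union bound. ∎

## Appendix D: Proofs of the Results on the Gain

We abbreviate $J=J_{\max}$.

### D.1 Proof of Lemma 3

Let $\zeta$ solve $\dot\zeta_t(i)=\tilde D_t(i)\zeta_t(i)$ with $\zeta_s=u_s$, and put $\eta=u-\zeta$. Then $\mathbb E_i|\zeta_t|\le e^{-c(t-s)}X_s$. Set $g_t=\mathbb E_iA_tu_t$ and $h_t=\mathbb E_iA_t\zeta_t$. We have
$$
\eta_s=0,\qquad\dot\eta_t=\tilde D_t\eta_t-A_t^*g_t,\qquad\mathbb E_iA_t\eta_t=g_t-h_t.
$$
Therefore
$$
\frac d{dt}\mathbb E_i|\eta_t|^2\le-2c\,\mathbb E_i|\eta_t|^2-2\langle g_t,g_t-h_t\rangle\le-2c\,\mathbb E_i|\eta_t|^2+\tfrac12\|h_t\|^2 .
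$$
Since $\|h_t\|\le C_{\rm reg}e^{-c(t-s)}X_s$, integration gives
$$
\mathbb E_i|\eta_t|^2\le\tfrac12C_{\rm reg}^2(t-s)e^{-2c(t-s)}X_s^2.
$$
The lemma follows from $X_t\le\mathbb E_i|\zeta_t|+(\mathbb E_i|\eta_t|^2)^{1/2}$. ∎

### D.2 Proof of Lemma 4 under Stability-I

Work on the event of Lemma 6 for $q=1$ and $B_{t,s}=\mathbf 1\{\lambda_t>-c\}J_{t,s}A_s^*$. On it, $\|\mathsf d\|_2\le CJT\sqrt{\epsilon_m}$.

Let $\tilde D_t(i)=D_t(i)$ if $\lambda_t(i)\le-c$, and $\tilde D_t(i)=-cI$ otherwise. Put
$$
Y_t=\mathbb E_i\big[|u_t(i)|\mathbf 1\{\lambda_t(i)>-c\}\big],\qquad\omega(t)=(1+C_{\rm reg}\sqrt t)e^{-ct}.
$$
The $L^1$, $L^2$ and $L^\infty$ norms of $\omega$ on $[0,\infty)$ are at most $C$. Treat $(D-\tilde D)u+e$ as the forcing in (2.2). Lemma 3 and variation of constants give
$$
X_t\le\int_0^t\omega(t-s)\big(CY_s+\mathbb E_i|e_s(i)|\big)\,ds .
$$
Next use (2.3), where $A_{s'}(i)^*g_{s'}=\mathbb E_jH_{s'}(i,j)u_{s'}(j)$. Applying Stability-I and the definition of $\mathsf d$ for each $j$ separately,
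$$
Y_s\le F_s+\int_0^s\big(a(s)+C\mathsf d(s,s')\big)X_{s'}\,ds'.
$$
Let $X_t^*=\sup_{s\le t}X_s$ and $b(t)=C\int_0^t\omega(t-s)a(s)\,ds$. Combine the last two displays, and use Cauchy–Schwarz in $(s,s')$ on the term containing $\mathsf d$:
$$
X_t\le E_t+b(t)\int_0^tX_s\,ds,\qquad E_t:=CF_t+CJT^{3/2}\sqrt{\epsilon_m}\,X_t^* .
$$
The function $E_t$ is non-decreasing, $\int_0^Tb\le C\Theta$, and $\|b\|_\infty\le C\|a\|_\infty$. Grönwall's inequality gives $\int_0^tX_s\,ds\le tE_te^{C\Theta}$. Hence
$$
X_t^*\le G_0E_t,\qquad G_0=1+CT\|a\|_\infty e^{C\Theta}.
$$
Choose the constant in $G$ so that $G\ge2CG_0$. For $C'$ large, the hypothesis on $\epsilon_m$ gives $CG_0JT^{3/2}\sqrt{\epsilon_m}\le\frac12$. We can then absorb the term in $X_t^*$, and conclude that $X_t^*\le GF_t$. ∎

### D.3 Proof of Lemma 4 under Stability-II

Here $C$ depends only on $C_{\rm reg}$. Apply Lemma 6 to $\gamma_tJ_{t,s}A_s^*$ with $q=1$, and to $\sqrt{\mu_t}J_{t,s}A_s^*$ with $q=2$. Both families have norm at most $CJ$. Let $\mathsf d$ be the sum of the two deviations. For $C'$ large, with probability at least $1-2/m$,
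$$
\|\mathsf d\|_2\le CJT\sqrt{\epsilon_m}\le c_0.
$$

Following (2.3), write $u=\zeta+\eta$ with
$$
\zeta_t=\int_0^tJ_{t,s}e_s\,ds,\qquad\eta_t=-\int_0^tJ_{t,s}A_s^*g_s\,ds.
$$
Then $\mathbb E_i|\zeta_t|\le F_t$. Define
$$
\Gamma_t=\mathbb E_i[\gamma_t|\eta_t|],\qquad M_t=\mathbb E_i[\mu_t|\eta_t|^2]^{1/2},\qquad N_t=\|g_t\|+\Gamma_t+F_t.
$$
Fix $t_0\le T$. Let $\varpi(t)=e^{-\int_0^ta}$, and for a scalar function $v$ write $[v]^2=\int_0^{t_0}\varpi(t)^2v_t^2\,dt$.

*Step 1: $g_t$ is a combination of test functions.* Let $\pi_j\in S$ be a nearest point to $\xi_t(j)$. Then
$$
g_t=\mathbb E_jA(\pi_j)u_t(j)+\mathbb E_j\big(A_t(j)-A(\pi_j)\big)u_t(j).
$$
The second term is a combination of difference quotients from $\mathcal T_S$, with nonnegative coefficients summing to
$$
\mathbb E_j\big[\operatorname{dist}(\xi_t(j),S)\,|u_t(j)|\big]\le\Gamma_t+2F_t.
$$
The first term lies in $W_S$, and by the triangle inequality its norm is at most $\|g_t\|+C(\Gamma_t+F_t)$. So $g_t$ is a finite combination of elements of $\mathcal T_S$ with total weight at most $CN_t$.

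*Step 2: stability controls $\Gamma$ and $M$.* The expression in braces in Stability-II is a seminorm in $h$, and so is its empirical version. By Minkowski's inequality and Step 1,
$$
\Gamma_t+M_t\le C\int_0^t\big(\kappa(t,s)+\mathsf d(t,s)\big)N_s\,ds .
$$
For $s\le t$ we have $\varpi(t)\kappa(t,s)\le\psi(t-s)\varpi(s)$ and $\varpi(t)\le\varpi(s)$. Young's convolution inequality for $\kappa$, and Cauchy–Schwarz for $\mathsf d$, give
$$
[\Gamma+M]\le Cc_0[N].\tag{D.1}
$$

*Step 3: the energy controls $g$.* Let $\mathcal E_t=\frac12\mathbb E_i[\chi_t|\eta_t|^2]$. We have $\mathbb E_i[\chi_tA_t\eta_t]=g_t-h_t$, where
$$
h_t=\mathbb E_iA_t\zeta_t+\mathbb E_i[(1-\chi_t)A_t\eta_t],\qquad\|h_t\|\le C(F_t+\Gamma_t).
$$
Since $\dot\eta_t=D_t\eta_t-A_t^*g_t$, the definition of $\mu_t$ gives, for almost every $t$,
$$
\frac{d}{dt}\mathcal E_t\le2a(t)\mathcal E_t+M_t^2-\langle g_t,g_t-h_t\rangle\le2a(t)\mathcal E_t+M_t^2-\tfrac12\|g_t\|^2+\tfrac12\|h_t\|^2 .
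$$
Multiply by $\varpi^2$ and integrate from $\mathcal E_0=0$:
$$
\sup_{t\le t_0}\varpi(t)^2\mathcal E_t+\big[\|g\|\big]^2\le C\big([\Gamma+M]^2+[F]^2\big).\tag{D.2}
$$
Together, (D.1) and (D.2) give $[N]\le Cc_0[N]+C[F]$. We fix $c_0\le1$ so that $Cc_0\le\frac12$. Then
$$
[N]\le C\sqrt T\,F_{t_0},\qquad\sup_{t\le t_0}\mathcal E_t\le Ce^{2\Theta}TF_{t_0}^2 .
$$

*Step 4: the bound at time $t_0$.* Splitting $|\eta|=(1-\chi)|\eta|+\chi|\eta|$ gives $X_s\le F_s+\Gamma_s+\sqrt{2\mathcal E_s}$. If $t_0\ge1$, then $\int_{t_0-1}^{t_0}\Gamma_s^2\,ds\le e^{2\Theta}[N]^2$. So some $s\in[t_0-1,t_0]$ satisfies $X_s\le Ce^\Theta\sqrt TF_{t_0}$. If $t_0<1$, the same holds for $s=0$.

The coefficients of (2.2) are bounded as operators on $L^1$. Grönwall's inequality on $[s,t_0]$, an interval of length at most one, therefore gives
$$
X_{t_0}\le C(X_s+F_{t_0})\le Ce^\Theta\sqrt T\,F_{t_0}.\qquad∎
$$

## Appendix E: Application to Teachers on a Sphere

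Write $k=2p$, so that $p\ge2$. Fix $L\ge1$ and let $T=Ld^{p-1}$. In this appendix $d$ is large, and $c,C$ and the constants in $\asymp$ depend only on $\sigma,r,L$. Regularity holds with a constant depending only on $\sigma$. By Hermite orthogonality, for unit vectors $w,w'$,
$$
\langle\phi(w),\phi(w')\rangle=\sum_{l=p}^{K/2}q_l\,(w^\top w')^{2l},\qquad q_l\ge0,\quad q_p>0.\tag{E.1}
$$

### E.1 Bounds on the Velocity

By uniqueness of the mean-field solution, $\rho_t$ is invariant under $O(V)\times O(V^\perp)$. Write $w=\sqrt z\,\theta+\sqrt{1-z}\,\theta'$ with unit vectors $\theta\in V$ and $\theta'\in V^\perp$. Let $z_t$ be the value of $z$ at $\xi_t(w)$. We may restrict attention to $0<z<1$.

Let $\tau_j\in(0,1]$ and $\tau_j'\le Cd^{-j}$ be the $2j$-th moments of one coordinate of a uniform point on $\mathbb S^{r-1}$ and on $\mathbb S^{d-r-1}$, respectively. Expanding (E.1) shows that $\langle\phi(w),f^*-f_{\rho_t}\rangle$ equals
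$$
\Phi_t(z)=\sum_lb_l(t)z^l-R_t(z),\qquad b_l(t)=q_l\tau_l\,(1-\mathbb E_wz_t^l)\ge0,
$$
where
$$
R_t(z)=\sum_l\sum_{j<l}q_l\binom{2l}{2j}\tau_j\tau'_{l-j}\,\mathbb E_w\big[z_t^j(1-z_t)^{l-j}\big]\,z^j(1-z)^{l-j}.
$$
Put $\bar z=z+1/d$ and $\iota_t=1/d+\mathbb E_w[z_t(1-z_t)]\le2$. Then
$$
|R_t'(z)|+z|R_t''(z)|\le C\iota_t\,d^{-1}\bar z^{\,p-2}.\tag{E.2}
$$
Indeed, the terms with $j=0$ contribute $O(d^{-p})$. A term with $1\le j<l$ contributes at most $C\iota_td^{-(l-j)}z^{j-1}\le C\iota_td^{-1}\bar z^{\,l-2}$.

The velocity is the spherical gradient of $\Phi_t(z)$. So $\theta$ and $\theta'$ stay constant, and with $y=\log\frac z{1-z}$,
$$
\dot z=4z(1-z)\Phi_t'(z),\qquad\dot y=4\Phi_t'(z).\tag{E.3}
$$

We have $|\Phi'_t|\le C\bar z^{\,p-1}$ and $T=Ld^{p-1}$. Hence, for each fixed $B$, the total variation of $\log z_t$ during the time spent in $\{z\le B/d\}$ is $O_B(1)$. In particular, neurons with $z_0\le c/d$ remain below $1/d$ until time $T$. Their mass is bounded below, because $d\,z_0$ converges in law to a chi-square variable with $r$ degrees of freedom. It follows that $b_p(t)\ge c$ on $[0,T]$. This also shows that $\|f_{\rho_t}-f^*\|\ge\Phi_t(1)/C\ge b_p(t)/C$ is bounded below there.

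By (E.2), for a large enough constant $B\ge1$,
$$
\Phi_t'(z)\asymp z^{p-1}\qquad\text{for }z\ge z_*:=B/d,\ \ t\le T.\tag{E.4}
$$
Thus $z_t$ increases above $z_*$, and changes by a bounded factor below it. Set $\alpha_t=\sqrt{z_t+1/d}$ and $\beta_t=\sqrt{1-z_t}$. For $s\le t$, checking the cases $z_s\ge z_*$, $z_t\le z_*$ and $z_s<z_*<z_t$ gives
$$
z_t/z_s\asymp\alpha_t^2/\alpha_s^2,\qquad\alpha_s\le C\alpha_t,\qquad\beta_t\le C\beta_s.\tag{E.5}
$$

### E.2 Bounds on the Stability Matrix

**Lemma 8.** *For $s\le t\le T$:*

1. *$\|J_{t,s}\|\le C\big[\alpha_t/\alpha_s+(\alpha_t/\alpha_s)^{k-1}\beta_t/\beta_s\big]$. In particular, $J_{\max}\le Cd^{(k-1)/2}$.*
2. *$\lambda_t\le C\beta_t^2$ when $z_t\ge\frac12$.*
3. *The density of $y_t$ at $y$ is at most $CT^{-1}z^{-(p-1)}$, where $z=e^y/(1+e^y)$.*

*Proof.* Let $\ell_{t,s}=\partial y_t/\partial y_s$. By (E.3),
$$
\frac d{dt}\big[\log\ell_{t,s}-(p-1)\log z_t\big]=4(1-z)\big(z\Phi_t''-(p-1)\Phi_t'\big).
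$$
The term $b_pz^p$ cancels on the right. By (E.2), what remains is at most $C(1-z)(z^p+d^{-1}\bar z^{\,p-2})$ in absolute value. Below $z_*$, its time integral is at most $CTd^{-(p-1)}\le C$. Above $z_*$, we change variables using (E.4) and bound the integral by $C\int_{z_*}^1(1+d^{-1}z^{-2})\,dz\le C$. Hence
$$
\ell_{t,s}\asymp(z_t/z_s)^{p-1}.
$$

The tangent space splits orthogonally into variations of $\theta$, of $\theta'$ and of $y$. The length element in the last direction is $\frac12\sqrt{z(1-z)}\,dy$. So $J_{t,s}$ acts on the three parts by the scalars
$$
\sqrt{z_t/z_s},\qquad\beta_t/\beta_s,\qquad\ell_{t,s}\sqrt{z_t/z_s}\;\beta_t/\beta_s .
$$
The first part is absent when $r=1$. With (E.5) this proves claim 1. The bound on $J_{\max}$ extends to $z\in\{0,1\}$ by continuity.

The eigenvalues of $D_t$ are the logarithmic time derivatives of these scalars:
$$
2(1-z)\Phi_t',\qquad-2z\Phi_t',\qquad4z(1-z)\Phi_t''+2(1-2z)\Phi_t'.\tag{E.6}
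$$
Since $\Phi_t'>0$ for $z\ge\frac12$, claim 2 follows.

Finally, $z_0$ has the $\mathrm{Beta}(\frac r2,\frac{d-r}2)$ law, so the density of $y_0$ is at most $C(d\,z_0)^{r/2}e^{-d z_0/4}$. The density of $y_t$ is obtained by dividing by $\ell_{t,0}$. Claim 3 follows because $z_0^{p-1}(d\,z_0)^{r/2}e^{-dz_0/4}\le Cd^{-(p-1)}$. ∎

**Lemma 9.** *For $h\in\mathcal T_S$ and $s\le t\le T$,*
$$
\mathbb E_w\big[|J_{t,s}A_s^*h|^2\,\big|\,z_0\big]^{1/2}\le C\Psi,\qquad\Psi:=\alpha_t\alpha_s^{k-2}+\alpha_t^{k-1}\beta_t/\beta_s\le C\alpha_t^{k-1}.
$$

*Proof.* By (E.1), we may identify $\phi(w)$ isometrically with $(\sqrt{q_l}\,w^{\otimes2l})_l$ for unit $w$. Then $A(w)v$ has components $2l\sqrt{q_l}\operatorname{Sym}(w^{\otimes(2l-1)}\otimes P_wv)$.

Each component of $h$ is a sum of at most $C$ rank-one tensors of norm at most $C$. For a difference quotient, this follows by telescoping. For $h\in W_S$, at most one tensor slot lies in $V^\perp$, and we expand the other slots in an orthonormal basis of $V$.

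Consequently $\langle\phi(w),h\rangle$ is a sum of at most $C$ products, each of at least $k$ bounded linear forms in $w$. Its spherical gradient therefore satisfies
$$
|A(w)^*h|\le C\sum_{j\le C}|v_j^\top w|^{k-1}
$$
for some unit vectors $v_j$ depending on $h$. Given $z_0$, the direction $\theta'$ is uniform, so $\mathbb E_w[|v_j^\top\xi_s|^{2(k-1)}\mid z_0]\le C\alpha_s^{2(k-1)}$. Multiply by the bound in Lemma 8(1), which depends only on $z_0$. The last inequality of the lemma follows from (E.5). ∎

### E.3 Mean-field Convergence

**Lemma 10.** *For every $\delta>0$ there is $L=L(\sigma,r,\delta)$ such that $\|f_{\rho_T}-f^*\|\le\delta$ for large $d$.*

*Proof.* The direction $\theta$ has law $\rho^*$, and $|\xi_t-\theta|^2\le2(1-z_t)$. Thus
$$
\|f_{\rho_t}-f^*\|^2\le2C_{\rm reg}^2\,\mathbb E_w(1-z_t).
$$
Let $\delta'=\min(\frac12,\delta^2/(2C_{\rm reg}^2))$. As the loss is non-increasing, it suffices to find one $t\le T$ with $\mathbb E_w(1-z_t)\le\delta'$.

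Choose $\eta>0$ so that a chi-square variable with $r$ degrees of freedom lies below $\eta$ with probability at most $\delta'/4$. Set
$$
L=\max\big(1,\ \eta^{-(p-1)}/(q_p\tau_p\delta'^2)\big).
$$
Suppose no such $t$ exists. Then $b_p(t)\ge q_p\tau_p\delta'$ on $[0,T]$.

For any $x\in(0,1)$, Lemma 8(3) and $dz=z(1-z)\,dy$ give $\iota_t\le1/d+x+C/(Tx^{p-1})$. Hence $\sup_t\iota_t\to0$ as $d\to\infty$. By (E.2) and $p\ge2$, for large $d$ we get $\Phi_t'(z)\ge q_p\tau_p\delta'z^{p-1}$ whenever $z\ge\eta/d$.

A neuron with $z_0\ge\eta/d$ is therefore increasing in $z$, and satisfies $\dot z\ge q_p\tau_p\delta'^2z^p$ until it reaches $1-\delta'/4$. By the choice of $L$, it gets there by time $T$. So $\mathbb E_w(1-z_T)\le\delta'/2+o(1)$, a contradiction. ∎

### E.4 Verifying Stability-II

Let $Y=4\log T$ and $\chi_t=\min\big(1,c_1(y_t-Y)_+\big)$. Since $|\dot y|\le C$, a small constant $c_1$ makes $\chi_t$ $1$-Lipschitz in $t$. Put $Y'=Y+1/c_1$.

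We have $\operatorname{dist}(\xi_t,S)\le\sqrt2\beta_t$ and $\beta_t^2\le e^{-y_t}$. With Lemma 8(2), this gives, for any choice of $a\ge0$,
$$
\gamma_t\le3\cdot\mathbf 1\{y_t\le Y'\}+CT^{-2},\qquad\mu_t\le\mathbf 1\{Y\le y_t\le Y'\}+CT^{-4}.
$$
These bounds depend only on $z_0$. Lemma 9 therefore yields
$$
\kappa(t,s)\le C\,\mathbb E_w\big[\Psi\mathbf 1\{y_t\le Y'\}\big]+C\,\mathbb E_w\big[\Psi^2\mathbf 1\{Y\le y_t\le Y'\}\big]^{1/2}+CT^{-2}.\tag{E.7}
$$

*Neurons with $y_t\le0$.* Here $\Psi\le C(d^{-(k-1)/2}+z_t^{p-1/2})$. By Lemma 8(3),
$$
\mathbb E_w[\Psi\mathbf 1\{y_t\le0\}]\le Cd^{-(k-1)/2}+\frac CT\int_{-\infty}^0z^{1/2}\,dy\le\frac CT .
$$

*Neurons with $0\le y_t\le Y'$.* On this range the density of $y_t$ is at most $C/T$. These neurons satisfy
$$
t-s\le C_1\big(\alpha_s^{-(k-2)}+\log d\big).
$$
If $z_s<z_*$, this holds because $\alpha_s^{-(k-2)}\ge cT$. Otherwise (E.3) and (E.4) give
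$$
t-s\le C\int_{y_s}^{Y'}z^{-(p-1)}dy\le C\big(z_s^{-(p-1)}+Y'\big).
$$

Suppose first that $t-s\ge2C_1\log d$. Then $\alpha_s^{k-2}\le2C_1/(t-s)\le1/\log d$. So $\beta_s\ge\frac12$, and $\Psi\le C\big((t-s)^{-1}+e^{-y_t/2}\big)$. Integrating against the density bound,
$$
\mathbb E_w[\Psi\mathbf 1\{0\le y_t\le Y'\}]\le\frac CT\Big(\frac{Y'}{t-s}+1\Big)\le\frac CT,
$$
$$
\mathbb E_w[\Psi^2\mathbf 1\{Y\le y_t\le Y'\}]^{1/2}\le\frac C{\sqrt T}\Big(\frac1{t-s}+T^{-2}\Big).
$$
If instead $t-s<2C_1\log d$, we use $\Psi\le C$. The same two quantities are then at most $C(\log d)/T$ and $C/\sqrt T$.

In both cases (E.7) implies (4.1), say with constant $C_2$. Take
$$
a\equiv\frac{2C_2}{c_0T},\qquad\psi(x)=\frac{C_2}Te^{-ax}+\frac{C_2\log d}{\sqrt T\,(1+x)}.
$$
Then $\kappa(t,s)\le\psi(t-s)e^{a(t-s)}$. For large $d$,
$$
\int_0^T\psi\le\frac{c_0}2+\frac{C\log^2d}{\sqrt T}\le c_0.
$$
So Stability-II holds with $\Theta=2C_2/c_0$.

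### E.5 Proof of Theorem 2

Take $L$ from Lemma 10. By Section E.4, Theorem 1 applies with $G\le C\sqrt T$. Lemma 8(1) gives
$$
G^2J_{\max}^3T^3\le Cd^{3(k-1)/2+2(k-2)}=Cd^{(7k-11)/2},\qquad GJ_{\max}T\le Cd^{(5k-8)/4}.
$$
On the event of Lemma 7, the stated lower bounds on $m$ and $n$ imply (3.1). Theorem 1 then gives the displayed estimate. Its right side is $O(d^{-(9k-14)/4})$, which is below $\delta$ for large $d$. The last claim follows from Lemma 10 and the triangle inequality. ∎
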